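# The Limits of Adaptivity for Kernelized Experiment Design in Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** When measurements are collected by an agent with noisy dynamics, the realized design differs from the planned one, and later episodes can repair the difference. Mutný, Janik and Krause proposed Markov-Design for this purpose and conjectured that it approaches the optimal design at rate $\log T/T$ in $T$ episodes. We determine the best possible exponent for Matérn kernels. It depends on the smoothness of both the kernel and the transitions, has three regimes, and takes every value in $(0,2)$. Our lower bound covers all adaptive strategies. In particular, under Gaussian disturbances none improves on resampling a single policy by more than a constant factor. In controllable chains, a simple wavelet rule attains the optimal exponent. Markov-Design does not: we construct a chain on which it has the exponent of resampling, and can be slower than optimal by a factor of almost $T$.

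## 1 Introduction

A drone surveying a region does not land exactly where it is sent. Mutný et al. (2023) model this as experiment design in a known Markov chain. Each of $T$ episodes runs a policy, and the visited states are measured. Their algorithm, Markov-Design, chooses each policy greedily in view of earlier trajectories.

They bound its gap to the optimal allocation in terms of local smoothness constants. They conjecture that these constants grow only logarithmically and that the rate is $\log T/T$, and they observe rates as fast as $T^{-2}$. We ask which rates are possible when the kernel is infinite-dimensional, as their model allows.

**Quantity of interest.** The unknown function lives on a $d$-dimensional torus and has Sobolev smoothness $s>d/2$. We want to estimate either its spatial average (A-design) or the whole function (D-design).

**Exploration.** Suppose the transition densities have smoothness $\beta$. A cell of side $h$ is visited with probability about $h^d$ per step, and each visit adds noise to the imbalance inside it. The agent can oppose this with an average drift of only $h^{d+\beta}$ per cell. This suggests that an imbalance of size $\min\{h^{-\beta},\sqrt{Th^d}\}$ is unavoidable. The kernel decides how much each scale costs.

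**Contribution.** We show that the optimal gap is $T^{-r}$, where

$$
r=\begin{cases}
1-\dfrac{d}{2s}, & s\le \beta+d/2,\\[2mm]
\dfrac{2s-d}{2\beta+d}, & \beta+d/2\le s\le\beta+d,\\[2mm]
2-\dfrac{\beta+d}{s}, & s\ge\beta+d.
\end{cases}\tag{1}
$$

The lower bound holds for every strategy in every chain with $\beta$-smooth transition densities bounded above and below (Theorem 1). It rules out the conjectured rate whenever $s<\beta+d$. In controllable chains we match it up to a constant, or up to $\log^2T$ when $s=\beta+d$ (Theorem 2). Whenever adaptivity improves the exponent, there is a controllable chain on which Markov-Design misses the entire improvement (Theorem 3).

## 2 Background and Related Work

**Environment.** The state space is $\mathcal X=(\mathbb R/\mathbb Z)^d$, and the action space is arbitrary. An episode visits $x_0,\dots,x_{H-1}$, with $H$ fixed. Policies may use internal randomness and memory. A *strategy* selects each policy using everything seen so far. It is *non-adaptive* if it selects all $T$ policies in advance and runs them independently.

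### 2.1 Related Work

**Experiment Design.** The analysis of Mutný et al. (2023) builds on Berthet and Perchet (2017) and leaves the smoothness constants unbounded. Wagenmaker and Jamieson (2022) give design guarantees that depend polynomially on a finite feature dimension. Mutti et al. (2022) bound the effect of finitely many episodes in convex reinforcement learning in terms of the number of states. None of these bounds determines the rate for an infinite-dimensional kernel.

Peng and Cheng (2026) find a continuum of second-order exponents in sequential hypothesis testing. Theirs arise from degenerate finite menus of experiments, whereas ours arise from the smoothing effect of the dynamics. We know of no earlier lower bound for adaptive strategies in the present kernel setting.

**Herding and Discrepancy.** Kernel herding (Chen et al., 2010) is a related greedy method with exact placement. Bach et al. (2012) showed that the hypothesis behind its fast rate fails in infinite dimensions.

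Closest to our algorithm is the Haar thinning strategy of Dwivedi et al. (2019). From it we take the idea of pushing each wavelet coefficient against its sign, and the analysis by an exponential moment. We use smooth wavelets, which can be steered through noise as in Donoho (1995), and we divide the control unequally among scales. Our cutoff frequency $T^{1/(2\beta+d)}$ is where the variance of a deconvolution estimate reaches order one (cf. Fan, 1991).

### 2.2 Estimation

Fix a length scale $\ell>0$ and let $\Lambda=(I-\ell^2\Delta)^{1/2}$. This operator multiplies the $k$th Fourier coefficient by $\langle k\rangle=(1+4\pi^2\ell^2|k|^2)^{1/2}$. For $s>d/2$, the norm $\|f\|_{\mathcal H}=\|\Lambda^sf\|_2$ defines the reproducing kernel Hilbert space of the periodic Matérn kernel of order $s-d/2$. Let $\Phi$ be its feature map.

A visit to $x$ reveals $f(x)$ with noise of variance $\sigma^2$, and $f$ is estimated by ridge regression with parameter $\lambda$. Let $\mu_t$ be the empirical distribution of the $tH$ states visited in the first $t$ episodes, and put

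$$
M(\mu)=\int\Phi\Phi^\top d\mu,\qquad \varepsilon=\frac{\lambda\sigma^2}{HT},\qquad m=T^{1/(2s)},\qquad N=m^d .
$$

The regularized information operator of Mutný et al. is $H\sigma^{-2}(M(\mu_T)+\varepsilon I)$. The number $N$ is the effective dimension.

## 3 Experiment Design: Problem Statement

### 3.1 Visitation Densities

The visitation density of a policy is the average of the densities of $x_0,\dots,x_{H-1}$. Let $\mathcal D$ be the set of visitation densities. For any strategy, $\mathbb E\mu_T\in\mathcal D$, because a policy can draw a random episode number and simulate the earlier episodes internally. We identify densities with measures and write $1$ for the uniform one.

**Assumption 1 (Smooth transitions).** There are $\beta>0$ and $b\in(0,1]$ such that the initial law and every transition law have a density $p$ with $b\le p\le1/b$. Moreover, $p=\Lambda^{-\beta}\xi$ for a signed measure $\xi$ of total variation at most $1/b$.

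**Assumption 2 (Controllability).** There is $\rho>0$ such that $1+\Lambda^{-\beta}g\in\mathcal D$ whenever $\int g=0$ and $\|g\|_\infty\le\rho$.

Section 7 gives a model with bounded moves that satisfies both.

### 3.2 Loss Function

The constant function $\mathbf 1\in\mathcal H$ represents the functional $f\mapsto\int f$. Our two objectives are

$$
F_A(\mu)=\mathbf 1^\top(M(\mu)+\varepsilon I)^{-1}\mathbf 1,\qquad F_D(\mu)=-\frac1N\log\det\big(I+M(\mu)/\varepsilon\big).
$$

Up to scaling and additive constants, these are the A-design objective for the spatial average and the D-design objective for $f$. We scale them so that both optima have order one. Unless stated otherwise, $F$ is either objective. The *gap* is

$$
R_T=F(\mu_T)-F^*,\qquad F^*=\inf_{q\in\mathcal D}F(q).
$$

Positive constants $c,C$, and those hidden in $\asymp$, depend only on $d,s,\beta,\ell,\lambda,\sigma,H,b,\rho$. All statements are for $T$ larger than such a constant. An event is *overwhelming* if its probability is at least $1-\exp(-T^c)$.

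## 4 Resampling: Non-adaptive Design

The baseline runs one near-optimal policy $T$ times. No non-adaptive strategy has a better rate. This includes the tracking variant of Mutný et al.

**Proposition 1.** Under Assumption 1, every non-adaptive strategy has $\mathbb ER_T\ge cT^{-1+d/(2s)}$. Resampling a policy whose visitation density satisfies $F(q)\le F^*+1/T$ gives $\mathbb ER_T\le CT^{-1+d/(2s)}$.

## 5 Wavelet-Design: Adaptive Design

**Variants of Markov-Design.** After $t$ episodes, the *one-step* variant plays a visitation density $q\in\mathcal D$ that minimizes the linearization of $F$ at $\mu_t$. The *exact* variant minimizes $F\big((t\mu_t+q)/(t+1)\big)$ over $q\in\mathcal D$. Both spend their control wherever it pays most in the next episode.

**A budget for each scale.** Our algorithm reserves a fixed share of the control for each scale. It uses periodized Daubechies wavelets $\psi_{jl}$, where $j\ge0$ and $1\le l\le(2^d-1)2^{jd}$, of integer regularity $n_0\ge\max\{s,\beta\}+2$. They have the following standard properties (Giné and Nickl, 2016, Chapter 4).

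- **(W1)** The constant $1$ and the functions $2^{jd/2}\psi_{jl}$ form an orthonormal basis of $L^2$.
- **(W2)** For $0\le n\le n_0$, we have $\sum_l|\nabla^n\psi_{jl}|\le C2^{jn}$ pointwise.
- **(W3)** $\|v\|_{\mathcal H}^2\asymp(\int v)^2+\sum_{j,l}2^{j(2s+d)}(\int v\psi_{jl})^2$.

> **Algorithm 1: Wavelet-Design**
>
> 1. Set $J=\lceil(\log_2T)/(2\beta+d)\rceil$ and $w_j=\min\{1,T2^{-2js}\}$.
> 2. Set $\alpha_j\propto\sqrt{w_j}\,2^{j(\beta+d)}$ with $\sum_{j\le J}\alpha_j=1$. Initialize all counters $S_{jl}$ to zero.
> 3. In each episode, run a policy with visitation density
> $$q=1-c_1\sum_{j\le J}\alpha_j2^{-j\beta}\sum_l\operatorname{sign}(S_{jl})\,\psi_{jl}.$$
> Then add $\frac1H\sum_{i<H}\psi_{jl}(x_i)$ to each $S_{jl}$.

Here $c_1$ is a sufficiently small constant and $\operatorname{sign}(0)=0$. The algorithm keeps $O(T^{d/(2\beta+d)})$ counters.

## 6 Convergence Theory

**Theorem 1 (Lower bound).** Under Assumption 1, every strategy satisfies $\mathbb ER_T\ge cT^{-r}$, with $r$ as in (1). If $1\in\mathcal D$, then $R_T\ge cT^{-r}$ with overwhelming probability.

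**Theorem 2 (Convergence of Wavelet-Design).** Under Assumptions 1 and 2, Algorithm 1 satisfies $\mathbb ER_T\le CT^{-r}$ if $s\ne\beta+d$. If $s=\beta+d$, it satisfies $\mathbb ER_T\le C\log^2T/T$.

Under both assumptions, adaptivity therefore improves the rate exactly when $s>\beta+d/2$. A rate of $\operatorname{polylog}(T)/T$ is attainable exactly when $s\ge\beta+d$. Even in that range, Markov-Design need not attain it.

**Theorem 3 (Suboptimality of exact and one-step).** Let $\beta>0$ and $s>\beta+d/2$. There is a chain with $H=2$, independent of $T$ and satisfying Assumptions 1 and 2, on which both variants of Markov-Design for $F_A$ satisfy

$$
R_T\ge c\,T^{-1+d/(2s)}/\log^{12}T
$$

with probability tending to one. This holds for any first policy and any tie-breaking rule.

As $s\to\infty$, the exponent in Theorem 3 tends to $1$, while that of Wavelet-Design on the same chain tends to $2$. In the construction, fresh noise at coarse scales keeps the greedy rule occupied while a small bias accumulates at a fine scale. All proofs are in Appendix B.

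## 7 Applications

Let $x_0$ be uniform, let $H\ge2$, and let $x_{i+1}=x_i+a_i+\xi_i$. The moves $a_i$ range over a ball of radius $\bar a>0$, and the disturbances $\xi_i$ are independent. Appendix C verifies the claims below.

**Gaussian disturbances.** Assumption 1 holds for every $\beta$. Hence the optimal expected gap is $\Theta(T^{-1+d/(2s)})$ for every Matérn kernel, and resampling attains it. The constants depend on the disturbance variance.

For example, take the Matérn kernel of order $1/2$ with $d=2$. The optimal gap is $\Theta(T^{-1/3})$. The unnormalized log-determinant gap $N\,\mathbb ER_T$ then *grows* at least like $T^{1/3}$ under every strategy.

**Laplace disturbances.** Let $\xi_i$ be Gaussian with random covariance $2\ell^2ZI$, where $Z\sim\mathrm{Gamma}(\beta/2,1)$ and $\beta>d$. Both assumptions hold. For $d=1$ and $\beta=2$ this is the Laplace law, and the exponents are as follows.

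| Matérn order | 1/2 | 3/2 | 5/2 | 7/2 |
|---|---|---|---|---|
| Best non-adaptive | 1/2 | 3/4 | 5/6 | 7/8 |
| Best adaptive | 1/2 | 3/4 | 1 | 5/4 |

**Gridworlds.** Theorem 1 survives rounding the states to a grid with polynomially many points in $T$. So for $s<\beta+d$, no bound of the form $\operatorname{polylog}(T,|\mathcal X|)/T$ holds uniformly over finite chains. We make no claim about a single finite chain as $T\to\infty$.

## 8 Conclusion

We determined the optimal convergence exponent of adaptive design for Matérn kernels in smooth controllable chains. It ranges from the exponent of resampling to almost $2$, and greedy planning can miss the whole benefit of adaptivity. We leave open the logarithmic factor at $s=\beta+d$ and the rate of Markov-Design in the Laplace model.

---

# Supplementary Material

## A Additional Results

For a probability measure $\mu$, define

$$\langle v,v'\rangle_\mu=\int vv'\,d\mu+\varepsilon\langle v,v'\rangle_{\mathcal H},$$

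with norm $\|v\|_\mu$. For uniform $\mu$ we write this norm as $\|v\|_\varepsilon$, and its dual as $\|\cdot\|_*$. In Fourier terms,

$$
\|v\|_\varepsilon^2=\sum_k\frac{|\hat v_k|^2}{\omega_k},\qquad \|\xi\|_*^2=\sum_k\omega_k|\hat\xi_k|^2,\qquad \omega_k=\frac1{1+\varepsilon\langle k\rangle^{2s}}\asymp\Big(1+\frac{|k|}m\Big)^{-2s}.
$$

In particular, $\sum_k\omega_k\asymp N$ and $\|v\|_\infty^2\le CN\|v\|_\varepsilon^2$. The *$h$-grid*, for integer $1/h$, is the partition of $\mathcal X$ into cubes $Q$ of side $h$.

### A.1 Two estimates for $\Lambda$

**Lemma 1.** Let $0<h\le1$.

(a) If $|\psi|\le1$, and on each cube of the $h$-grid $\psi$ is orthogonal to all polynomials of degree at most $\beta$, then $\|\Lambda^{-\beta}\psi\|_\infty\le Ch^\beta$.

(b) If $\alpha>0$ and $\|\nabla^ng\|_\infty\le h^{-n}$ for all integers $0\le n\le\alpha+2$, then $\|\Lambda^\alpha g\|_\infty\le C_\alpha h^{-\alpha}$.

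*Proof.* Let $\gamma_z$ be the centered Gaussian density on $\mathbb R^d$ with covariance $2\ell^2zI$. Comparing Fourier coefficients gives, for periodic $g$,

$$
\Lambda^{-\alpha}g=\frac1{\Gamma(\alpha/2)}\int_0^\infty z^{\alpha/2-1}e^{-z}\,(\gamma_z*g)\,dz.\tag{2}
$$

(a) Always $|\gamma_z*\psi|\le1$. Let $n=\lfloor\beta\rfloor+1$ and $z\ge h^2$. On each cube, subtract from $\gamma_z(x-\cdot)$ its Taylor polynomial of degree $n-1$. Since $|\nabla^n\gamma_z(y)|\le Cz^{-(n+d)/2}e^{-c|y|^2/z}$, summing over cubes gives $|\gamma_z*\psi|\le C(h/\sqrt z)^n$. Now take $\alpha=\beta$ in (2) and split the integral at $z=h^2$.

(b) Let $n=\lfloor\alpha/2\rfloor+1$. Applying the differential operator $\Lambda^{2n}$ to either factor of the convolution gives

$$\|\gamma_z*\Lambda^{2n}g\|_\infty\le C\min\{h^{-2n},\,1+z^{-n}\}.$$

Apply (2) to $\Lambda^\alpha g=\Lambda^{-(2n-\alpha)}\Lambda^{2n}g$ and again split at $z=h^2$. ∎

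### A.2 Regularity of the empirical design

**Lemma 2 (Oscillation).** For each $\delta>0$ there is $\kappa\in(0,1]$, independent of $T$, such that on every $h$-grid with $h\le\kappa/m$,

$$
[v]^2:=\sum_Qh^d(\operatorname{osc}_Qv)^2\le\delta\|v\|_\varepsilon^2\qquad\text{for all }v\in\mathcal H.
$$

*Proof.* On an interval of length $h$, for any $R>0$,

$$\sup g^2\le h^{-1}\int g^2+2\int|gg'|\le(h^{-1}+R)\int g^2+R^{-1}\int (g')^2.$$

Apply this in each coordinate to a trigonometric polynomial $P$ with frequencies $|k|\le R$. Summing over cubes and using Parseval's identity gives

$$
\sum_Qh^d\sup_QP^2\le C(1+Rh)^d\|P\|_2^2.\tag{3}
$$

Take $R=m/\sqrt\kappa$, so that $Rh\le\sqrt\kappa$. Write $v=\sum_{j\ge0}v_j$, where $v_0$ has frequencies $|k|\le R$ and $v_j$ has frequencies $2^{j-1}R<|k|\le2^jR$. Applying (3) to the partial derivatives of $v_0$ gives $[v_0]\le ChR\|v\|_2$. For $j\ge1$, (3) gives $[v_j]\le C2^{jd/2}(2^jR)^{-s}\|v\|_{\mathcal H}$.

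Since $s>d/2$ and $m^{-s}\asymp\sqrt\varepsilon$, summing yields $[v]\le C(\kappa^{1/2}+\kappa^{s/2})\|v\|_\varepsilon$. ∎

Call $\mu$ *regular* if

$$\tfrac b8\|v\|_\varepsilon^2\le\|v\|_\mu^2\le\tfrac5b\|v\|_\varepsilon^2\qquad\text{for all }v\in\mathcal H.$$

Densities with values in $[b,1/b]$ are regular, and so are mixtures of regular measures.

**Lemma 3.** Under Assumption 1 and any strategy, with overwhelming probability $\mu_t$ is regular for all $T/\log^2T\le t\le T$.

*Proof.* Choose $h\asymp1/m$ so that Lemma 2 holds with $\delta=1/4$. Given the past, each state falls in a given cube with probability between $bh^d$ and $h^d/b$. Each cube count is therefore stochastically bounded by binomials on both sides.

We have $th^d\ge cT^{1-d/(2s)}/\log^2T$. Chernoff's bound and a union bound thus give $b/2\le\mu_t(Q)/h^d\le2/b$ for all $Q$ and $t$, with overwhelming probability.

For $x,y\in Q$ we have $v(x)^2\le2v(y)^2+2(\operatorname{osc}_Qv)^2$. Hence, on this event,

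$$
\tfrac b4\|v\|_2^2-\tfrac b2[v]^2\le\int v^2d\mu_t\le\tfrac4b\big(\|v\|_2^2+[v]^2\big).
$$

Add $\varepsilon\|v\|_{\mathcal H}^2$ and use $[v]^2\le\|v\|_\varepsilon^2/4$. ∎

### A.3 Relating the objectives to a discrepancy

Let $u_\mu=(M(\mu)+\varepsilon I)^{-1}\mathbf 1$. Then $\langle u_\mu,v\rangle_\mu=\int v$ for all $v$, and

$$
F_A(\mu)=\int u_\mu=\max_v\Big\{2\int v-\|v\|_\mu^2\Big\}.\tag{4}
$$

**Lemma 4.** Let $\nu$ be a probability density with values in $[b,1/b]$. Put $u=u_\nu$ for $F_A$ and $u=1$ for $F_D$.

(a) We have $\int u\ge1/2$ and $\|u\|_\varepsilon\le1/b$.

(b) For every probability measure $\mu$,
$$F(\mu)-F(\nu)=\int f_\nu\,d(\mu-\nu)+B(\mu,\nu),\qquad 0\le B(\mu,\nu)\le CT.$$
Here $f_\nu$ is bounded, does not depend on $\mu$, and is constant if $\nu=1$.

(c) If $\mu$ is regular, then $B(\mu,\nu)\asymp\|u\,(\mu-\nu)\|_*^2$.

*Proof.* **A-design.** Taking $v=1$ in (4) gives $\int u\ge1-\varepsilon$. Also $b\|u\|_\varepsilon^2\le\|u\|_\nu^2=\int u\le\|u\|_\varepsilon$. This proves (a).

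Substituting $u+v$ for $v$ in (4) gives the expansion in (b), with $f_\nu=-u^2$ and

$$
B(\mu,\nu)=\max_v\Big\{-2\int uv\,d(\mu-\nu)-\|v\|_\mu^2\Big\}.
$$

This is the squared norm of $u(\mu-\nu)$ in the dual of $\|\cdot\|_\mu$, which proves $B\ge0$ and (c). The bound $B\le CT$ follows from $F_A\le1/\varepsilon$ and $\|u\|_\infty^2\le CN$. Finally, $u_1=1/(1+\varepsilon)$ is constant.

**D-design.** Part (a) holds if we take $b\le 1/2$, which we may do without loss of generality. Put $\mathbf V_\nu=M(\nu)+\varepsilon I$ and

$$\mathbf E=\mathbf V_\nu^{-1/2}\big(M(\mu)-M(\nu)\big)\mathbf V_\nu^{-1/2}.$$

The expansion in (b) holds with

$$
f_\nu=-N^{-1}\Phi^\top\mathbf V_\nu^{-1}\Phi,\qquad NB=\operatorname{tr}\mathbf E-\log\det(I+\mathbf E)\ge0 .
$$

Both $|F_D|$ and $|f_\nu|$ are at most $C/\varepsilon$, and $f_1=-N^{-1}\sum_k\omega_k$ is constant. This proves (b).

If $\mu$ is regular, the spectrum of $I+\mathbf E$ lies in $[b^2/8,5/b^2]$, so $NB\asymp\|\mathbf E\|_{HS}^2$. Since $b\mathbf V_1\preceq\mathbf V_\nu\preceq\mathbf V_1/b$, replacing $\mathbf V_\nu$ by $\mathbf V_1$ changes this Hilbert–Schmidt norm by at most a constant factor. In the Fourier basis, with $\xi=\mu-\nu$, we obtain

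$$
NB\asymp\sum_k|\hat\xi_k|^2\sum_{k'}\omega_{k'}\omega_{k-k'}\asymp N\|\xi\|_*^2 .
$$

For the last step, the upper bound holds because one of $k'$ and $k-k'$ has length at least $|k|/2$. The lower bound follows by keeping only the terms with $|k'|\le m$. ∎

Part (b) has two consequences:

$$
\mathbb ER_T=F(\nu)-F^*+\mathbb EB(\mu_T,\nu)\quad\text{for }\nu=\mathbb E\mu_T,\qquad\quad R_T=B(\mu_T,1)\quad\text{if }1\in\mathcal D.\tag{5}
$$

Both sides of (c) are always at most $CT^2$. So by Lemma 3, under Assumption 1,

$$
\mathbb EB(\mu_T,\nu)+T^{-3}\asymp\mathbb E\|u\,(\mu_T-\nu)\|_*^2+T^{-3}.\tag{6}
$$

## B Formal Results and Proofs

### B.1 Anti-concentration

The next lemma shows that no strategy can keep many oscillating statistics small at once. We apply an exponential drift argument, in the manner of Hajek (1982), to a cosine potential.

**Lemma 5.** Suppose Assumption 1 holds, and fix $c_0\in(0,1]$. For each of at least $c_0h^{-d}$ cubes $Q$ of the $h$-grid, let $\psi_Q$ be a deterministic function supported in $Q$ such that

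- $|\psi_Q|\le1$ and $\int\psi_Q^2\ge c_0h^d$;
- $\psi_Q$ is orthogonal to all polynomials of degree at most $\beta$.

Suppose $h^{-1}$ and $th^d$ exceed a large constant. Then for any strategy and any fixed density $\nu$,

$$
\sum_Q\Big|\int\psi_Q\,d(\mu_t-\nu)\Big|\ge\frac{c}{th^d}\min\big\{h^{-\beta},\sqrt{th^d}\big\}
$$

with probability at least $1-Ct\exp(-ch^{-d})$. The constants may depend on $c_0$.

*Proof.* List the visited states as $X_1,\dots,X_n$, where $n=tH$. For a small constant $\theta$, define

$$
A=\theta\min\{h^{-\beta},\sqrt{nh^d}\},\qquad S_Q(i)=\sum_{i'\le i}\psi_Q(X_{i'})-n\int\psi_Q\,d\nu,
$$

$$
W_i=\sum_Q\Big(1-\cos\frac{S_Q(i)}A\Big).
$$

At most one summand changes per step, so $|W_{i+1}-W_i|\le1/A$. Let $\mathbb E_i$ condition on everything before $X_{i+1}$ is drawn, and let $p$ be the conditional density of $X_{i+1}$. Taylor's formula gives

$$
\mathbb E_i[W_{i+1}-W_i]\ge\frac1A\int p\sum_Q\sin\Big(\frac{S_Q(i)}A\Big)\psi_Q+\frac1{2A^2}\sum_Q\cos\Big(\frac{S_Q(i)}A\Big)\int p\,\psi_Q^2-\frac1{6A^3}.
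$$

By Assumption 1 and Lemma 1(a), the first term is at least $-Ch^\beta/A\ge-C\theta/A^2$. Writing $\cos=1-(1-\cos)$ shows that the sum in the second term is at least $bc_0^2-W_ih^d/b$.

Put $W^*=b^2c_0^2h^{-d}/2$ and $c_2=bc_0^2/8$. For $\theta$ small and $A$ large, the drift is then at least $c_2/A^2$ whenever $W_i\le W^*$. In that case, the inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives

$$
\mathbb E_i\,e^{-c_2(W_{i+1}-W_i)/2}\le1-\frac{c_2^2}{4A^2}.
$$

If instead $W_i>W^*$, then $W_{i+1}\ge W^*-1$. Thus $Z_i=\mathbb Ee^{-c_2W_i/2}$ satisfies $Z_0\le1$ and

$$
Z_{i+1}\le\Big(1-\frac{c_2^2}{4A^2}\Big)Z_i+2e^{-c_2W^*/2}.
$$

Since $n/A^2\ge h^{-d}/\theta^2$, for small $\theta$ this yields $Z_n\le3ne^{-c_2W^*/2}$. Markov's inequality gives

$$\mathbb P(W_n\le W^*/2)\le3ne^{-c_2W^*/4}.$$

Outside this event, $1-\cos y\le|y|$ implies $\sum_Q|S_Q(n)|\ge AW^*/2$. Divide by $n$. ∎

### B.2 Non-adaptive design: Proof of Proposition 1

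Condition on the list of policies. Let $\nu=\mathbb E\mu_T$, and take $u$ from Lemma 4. Let $Y_{t,k}$ be the average of $u(x)e^{-2\pi\mathrm ik\cdot x}$ over the states of episode $t$. By independence,

$$
\mathbb E\|u(\mu_T-\nu)\|_*^2=T^{-2}\sum_{t,k}\omega_k\operatorname{Var}Y_{t,k}.
$$

The upper density bound gives $\operatorname{Var}Y_{t,k}\le\|u\|_2^2/b$. Conditioning on everything before the last state of the episode, and using $p\ge b$, gives

$$\operatorname{Var}Y_{t,k}\ge bH^{-2}\big(\|u\|_2^2-|\hat u_k|^2\big).$$

Now $\|u\|_2\asymp1$, $\sum_k\omega_k\asymp N$ and $\sum_k\omega_k|\hat u_k|^2\le\|u\|_2^2$. The expectation above therefore has order $N/T$. Both claims follow from (5) and (6). ∎

### B.3 Lower bound: Proof of Theorem 1

Take $\nu=\mathbb E\mu_T$ for the first claim and $\nu=1$ for the second. The function $u$ of Lemma 4 is deterministic in both cases. By (5) and Lemmas 3 and 4, it suffices to prove that $\|u(\mu_T-\nu)\|_*^2\ge cT^{-r}$ with overwhelming probability.

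**Good cubes.** Let $h\le\kappa/m$, with $\kappa$ from Lemma 2 for $\delta=b^4/4096$. Lemma 4(a) gives three estimates.

- By Cauchy–Schwarz, $\{u\ge1/4\}$ has volume at least $b^2/16$.
- By Chebyshev's inequality, $\{u>8/b^2\}$ has volume at most $b^2/64$.
- By Lemma 2, the cubes with $\operatorname{osc}_Qu>1/8$ have total volume at most $b^2/64$.

Hence $1/8\le u\le9/b^2$ throughout at least $b^2h^{-d}/32$ cubes. Call these cubes good.

**Test functions.** Fix a finite-dimensional space $\mathcal V\subset C_c^\infty((0,1)^d)$ whose dimension exceeds that of the polynomials of degree at most $\beta$. For each good cube $Q$, a dimension count gives a nonzero element of $\mathcal V$ whose copy $\phi_Q$, translated and dilated to $Q$, makes $\psi_Q=u\phi_Q$ orthogonal to these polynomials. Normalize it by $\|\phi_Q\|_\infty=b^2/9$.

All norms on $\mathcal V$ are equivalent. Therefore the $\psi_Q$ satisfy the hypotheses of Lemma 5, and $\|\nabla^n\phi_Q\|_\infty\le C_nh^{-n}$.

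Let $\phi=\sum_Q\pm\phi_Q$, using the signs of $\int\psi_Q\,d(\mu_T-\nu)$. Lemma 1(b) and $h\le1/m$ give

$$\|\phi\|_\varepsilon^2\le1+C\varepsilon h^{-2s}\le Ch^{-2s}/T.$$

On the event of Lemma 5, we conclude that

$$
\|u(\mu_T-\nu)\|_*^2\ge\frac{\big(\int u\phi\,d(\mu_T-\nu)\big)^2}{\|\phi\|_\varepsilon^2}\ge c\,h^{2s-d}\min\Big\{\frac{h^{-2\beta-d}}T,\,1\Big\}.
$$

**Choice of scale.** In the first and third regimes of (1), take $h\asymp1/m$. The bound becomes $cm^d/T$ and $cm^{2\beta+2d}/T^2$, respectively.

In the middle regime, take $h\asymp T^{-1/(2\beta+d)}$. This is compatible with $h\le\kappa/m$ because $2\beta+d\le2s$, and the bound becomes $cT^{-(2s-d)/(2\beta+d)}$.

In every case $h^{-1}$ and $Th^d$ grow as positive powers of $T$. So Lemma 5 applies, and its event is overwhelming. ∎

### B.4 Wavelet-Design: Proof of Theorem 2

**Feasibility.** By (W2) and Lemma 1(b), $\|\Lambda^\beta(q-1)\|_\infty\le Cc_1\sum_j\alpha_j=Cc_1$. Also $\int(q-1)=0$. For small $c_1$, Assumption 2 gives $q\in\mathcal D$.

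**One counter.** For the analysis, define $S_{jl}$ at all levels $j$. Let $Y$ be the increment of $S=S_{jl}$ in one episode. Then $|Y|\le C$, and (W1) gives, conditionally on earlier episodes,

$$
\mathbb EY=-\delta_j\operatorname{sign}S,\qquad\mathbb EY^2\le\int q\,\psi_{jl}^2\le\varsigma_j^2:=2^{-jd}/b .
$$

Here $\delta_j=c_1\alpha_j2^{-j(\beta+d)}$ for $j\le J$, and $\delta_j=0$ otherwise. For $j>J$ the counter is a martingale, so its final value satisfies $\mathbb ES^2\le CT2^{-jd}$.

For $j\le J$, put $\theta=\delta_j/(2\varsigma_j^2)=c_1b\alpha_j2^{-j\beta}/2$. For small $c_1$ we have $|\theta Y|\le1$ and $\theta\delta_j\le1$. We use the inequalities

$$\cosh(z+y)\le(1+y^2)\cosh z+y\sinh z\quad(|y|\le1),\qquad|\sinh z|\ge\cosh z-1.$$

They give, conditionally on earlier episodes,

$$
\mathbb E\cosh(\theta(S+Y))\le(1-\theta\delta_j/2)\cosh(\theta S)+\theta\delta_j .
$$

By induction, $\mathbb E\cosh(\theta S)\le2$ at all times. Hence $\mathbb ES^2\le2/\theta^2\le C2^{2j\beta}/\alpha_j^2$.

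**Summing over scales.** By (W1), (W3) and duality,

$$\|\mu_T-1\|_*^2\le CT^{-2}\sum_{j,l}w_j2^{jd}S_{jl}^2.$$

With our choice of $\alpha_j$, this gives

$$
\mathbb E\|\mu_T-1\|_*^2\le\frac C{T^2}\Big(\sum_{j\le J}\sqrt{w_j}\,2^{j(\beta+d)}\Big)^2+\frac CT\sum_{j>J}w_j2^{jd}.\tag{7}
$$

Put $K=T^{1/(2\beta+d)}\asymp2^J$. There are four cases.

- **$s\le\beta+d/2$.** Here $K\le m$. The first term of (7) is at most $CK^{2\beta+2d}/T^2=CK^d/T\le CN/T$. The second is also at most $CN/T$.
- **$\beta+d/2<s<\beta+d$.** Using $w_j\le T2^{-2js}$, both terms are at most $CK^{d-2s}$.
- **$s=\beta+d$.** The same estimate gives $C(J+1)^2/T$.
- **$s>\beta+d$.** The summands in the first term decay geometrically on both sides of $2^j=m$, so that term is at most $Cm^{2\beta+2d}/T^2$. The second is at most $CK^{2(\beta+d-s)}/T$, which obeys the same bound because $K\ge m$.

Assumption 2 gives $1\in\mathcal D$, and $u$ is constant for $\nu=1$. So (5) and (6) complete the proof. ∎

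### B.5 Markov-Design: Proof of Theorem 3

**The chain.** For $j\ge1$, let $\chi_j(x)=\sqrt2\cos(2\pi2^jx^{(1)})$, where $x^{(1)}$ is the first coordinate, and let $e_j=\Lambda^{-\beta}\chi_j$. Let $P$ be the $L^2$ projection onto the orthogonal complement of all the $\chi_j$. Define

$$
\mathcal B=\Big\{\Lambda^{-\beta}g:\int g=0,\ \|g\|_\infty\le1\Big\},\qquad\mathcal K_0=P\mathcal B,
$$

$$
\mathcal K_1=\Big\{\sum_jz_je_j:\sum_jz_j^2\le1\Big\},\qquad\mathcal K=\operatorname{conv}(\mathcal K_0\cup\mathcal K_1).
$$

Bessel's inequality gives $(I-P)\mathcal B\subset\mathcal K_1$, so $\mathcal B\subset2\mathcal K$. The set $\mathcal K$ is convex and symmetric. It is compact in the uniform norm, because $\Lambda^{-\beta}$ is convolution with an integrable function and $\|e_j\|_\infty\le C2^{-j\beta}$.

Every $g\in\mathcal K$ has mean zero and $\|\Lambda^\beta g\|_2\le1$. Write $z_j(g)=\int\chi_j\Lambda^\beta g$. Then $|z_j|\le1$ on $\mathcal K$, and $z_j=0$ on $\mathcal K_0$.

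Fix the bias $e=\sum_je_j/(4j)\in\frac12\mathcal K_1$. Choose $0<\varrho\le1/4$ such that $\varrho\|e+g\|_\infty\le1/16$ for all $g\in\mathcal K$. The initial state is uniform and the action set is $\mathcal K$. From any state, action $g$ leads to a state with density $1+2\varrho(e+g)$. Since $H=2$,

$$\mathcal D=1+\varrho(e+\mathcal K).$$

Assumption 1 holds with $b=1/2$. Assumption 2 holds with $\rho=\varrho/4$, because $e+\mathcal K\supset\frac12\mathcal K\supset\frac14\mathcal B$.

**The greedy choice.** Write the visitation density of episode $t$ as $q_t=1+\varrho(e+g_t)$. The gradient of $F_A$ at $\mu$ is $-u_\mu^2$. Thus, in both variants, $g_{t+1}$ maximizes $\int u_\mu^2g$ over $g\in\mathcal K$, where

$$\mu=(1-\zeta)\mu_t+\zeta q_{t+1}.$$

For one-step, $\zeta=0$ and this is the definition. For exact, $\zeta=1/(t+1)$ and this is the first-order optimality condition.

**A good event.** Put $L=\log T$, $\eta=\sqrt{N/T}$ and $\bar q_t=\frac1t\sum_{t'\le t}q_{t'}$. On the grid with $h=1/\lceil m\rceil$, let the $\psi_Q$ be copies of one nonzero function in $C_c^\infty((0,1)^d)$ that is bounded by $1$ and orthogonal to polynomials of degree at most $\beta$.

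With probability $1-O(L^{-2})$, the following hold for all $T/L^2\le t\le T$:

1. $\mu_t$ is regular.
2. $\|\mu_t-\bar q_t\|_*\le L^3\eta$.
3. Some function $\phi=\sum_Q\pm\psi_Q$ satisfies $\int\phi\,d\mu_t\ge cm^\beta\eta^2$.

Property 1 is Lemma 3. For property 2, note that $t(\mu_t-\bar q_t)$ is a Hilbert space martingale whose increments have $\|\cdot\|_*$-norm at most $C\sqrt N$. By Doob's inequality, its norm stays below $L\sqrt{TN}$ with probability $1-O(L^{-2})$. Property 3 follows from Lemma 5 with $\nu=1$ and a union bound, since $s>\beta+d/2$ implies $\sqrt{th^d}\ge h^{-\beta}$.

Work on this event and fix $T/L^2\le t<T$. All three properties pass from $\mu_t$ to $\mu$, with $\bar q=(1-\zeta)\bar q_t+\zeta q_{t+1}\in\mathcal D$ in place of $\bar q_t$. For the third, the integral changes by at most $2/t=o(m^\beta\eta^2)$.

Write $u_\mu=(1+v)/(1+\varepsilon)$. The equation defining $u_\mu$ becomes

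$$
\langle v,\varphi\rangle_\mu=-\int\varphi\,d(\mu-1)\qquad\text{for all }\varphi\in\mathcal H.\tag{8}
$$

Set

$$V=\|v\|_\varepsilon,\qquad y=2v+v^2,\qquad G=\max_{g\in\mathcal K}\int yg.$$

The maximum is attained by $g_{t+1}$. By (8) and regularity, $V\asymp\|\mu-1\|_*$, which is positive because $\mu$ has atoms. Also $V\le C$, since $\|u_\mu\|_\varepsilon^2/16\le\|u_\mu\|_\mu^2=\int u_\mu\le\|u_\mu\|_\varepsilon$.

**Step 1: Fine corrections have a small score.** Let $k=(2^j,0,\dots,0)$. In each term $\hat v_{k'}\hat v_{k-k'}$ of the $k$th Fourier coefficient of $v^2$, one frequency has length at least $2^{j-1}$. Cauchy–Schwarz therefore gives $|\hat y_k|\le C2^{-js}\|v\|_{\mathcal H}(1+\|v\|_2)$. Since $\|v\|_{\mathcal H}\le V/\sqrt\varepsilon$,

$$
\Big|\int ye_j\Big|\le C2^{-j(s+\beta)}\sqrt T\,V.\tag{9}
$$

**Step 2: Some action has a large score.** We claim that

$$
G\ge c\,\eta V/L^3.\tag{10}
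$$

First suppose that $V\ge64L^3\eta$. We have $\bar q-1\in\mathcal K$ and $\|\bar q-1\|_\infty\le1/16$. Taking $\varphi=v$ in (8) gives

$$
\frac{V^2}{16}\le\|v\|_\mu^2=-\int v\,d(\mu-\bar q)-\frac12\int(y-v^2)(\bar q-1)\le L^3\eta V+\frac G2+\frac{V^2}{32}.
$$

Thus $G\ge V^2/32$, which implies (10).

Now suppose that $V<64L^3\eta$. Take $\phi$ from property 3, and put $\tilde\phi=\phi+\varepsilon\Lambda^{2s}\phi$. Since $\int\phi=0$, equation (8) gives

$$
cm^\beta\eta^2\le\int\phi\,d\mu=-\frac12\int(y-v^2)\tilde\phi-\int v\phi\,d(\mu-1).\tag{11}
$$

By Lemma 1(b), $\|\tilde\phi\|_\infty\le C$ and $\|\Lambda^\beta\tilde\phi\|_\infty\le Cm^\beta$. As $\tilde\phi$ has mean zero, it belongs to $Cm^\beta\mathcal K$. The first term on the right of (11) is therefore at most $Cm^\beta G+CV^2$.

For the second term, consider the norms $\big(\sum_k(1+|k|/m)^{2\alpha}|\hat v_k|^2\big)^{1/2}$. For each integer $\alpha\ge0$, multiplication by $\phi$ is bounded in this norm uniformly in $m$, by Leibniz's rule and $\|\nabla^n\phi\|_\infty\le C_nm^n$. Interpolation of weighted $\ell^2$ spaces extends the bound to $\alpha=s$. Hence $\|v\phi\|_\varepsilon\le CV$, and the second term is at most $CV\|\mu-1\|_*\le CV^2$.

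Since $V^2\le CL^6\eta^2=o(m^\beta\eta^2)$, inequality (11) gives $G\ge c\eta^2$. This again implies (10).

**Step 3: The bias survives.** Write $g_{t+1}=(1-\theta)g'+\theta g''$ with $\theta\in[0,1]$, $g'\in\mathcal K_0$ and $g''\in\mathcal K_1$. If $\theta=0$, then $z_j(g_{t+1})=0$. Otherwise $g''$ also attains $G>0$, and equality in Cauchy–Schwarz forces $z_j(g'')=\int ye_j/G$. In either case, (9) and (10) give

$$
|z_j(g_{t+1})|\le C2^{-j(s+\beta)}L^3\sqrt T/\eta .
$$

Choose the least $j$ with $2^{j(s+\beta)}\ge L^5\sqrt T/\eta$. Then $j\le CL$, and $|z_j(g_{t+1})|\le C/L^2$ for all $T/L^2\le t<T$. The earlier episodes form a fraction $O(L^{-2})$ of the total, and each has $|z_j|\le1$. Therefore

$$
z_j(\bar q_T-1)\ge\varrho\Big(\frac1{4j}-\frac C{L^2}\Big)\ge\frac cL,\qquad\text{so}\qquad\int\chi_j\bar q_T\ge\frac{c\,2^{-j\beta}}L .
$$

The index $j$ is deterministic, and the martingale average $\int\chi_j\,d(\mu_T-\bar q_T)$ has variance at most $2/T$. Moreover, $2^{j\beta}L\le CL^6T^{\beta/(s+\beta)}=o(\sqrt T)$, because $\beta<s$. By Chebyshev's inequality, $\int\chi_j\,d\mu_T\ge c2^{-j\beta}/L$ with probability tending to one.

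Finally, $\sqrt T/\eta=m^{2s-d/2}\ge m^{s+\beta}$. Thus $2^j\ge m$ and $\|\chi_j\|_\varepsilon^2\le C2^{2js}/T$. By (5) and Lemma 4(c),

$$
R_T\ge c\|\mu_T-1\|_*^2\ge c\,\frac{T\,2^{-2j(s+\beta)}}{L^2}\ge c\,\frac{\eta^2}{L^{12}}=c\,\frac{T^{-1+d/(2s)}}{\log^{12}T}.\qquad∎
$$

## C Applications: Further Information

**Gaussian disturbances.** A nondegenerate wrapped Gaussian density is positive, and its Fourier coefficients decay faster than any power. Its translates therefore satisfy Assumption 1 for every $\beta$, with a suitable $b$. Apply Theorem 1 with $\beta=s-d/2$, together with Proposition 1.

**Laplace disturbances.** By (2), the transition density is $\Lambda^{-\beta}\delta_{x+a}$. It is bounded above because $\sum_k\langle k\rangle^{-\beta}<\infty$ for $\beta>d$. It is bounded below by the contribution of $z\in[1,2]$ to (2). This gives Assumption 1.

For Assumption 2, let $\int g=0$ and $\|g\|_\infty\le\rho\le1/(2H)$. Use the zero action until the last move, so that $x_0,\dots,x_{H-2}$ are uniform. For the last move, apply the coordinatewise conditional quantile (Knothe–Rosenblatt) map from the uniform density to $1+Hg$.

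Each conditional density of $1+Hg$ is within $4H\rho$ of $1$, so each coordinate moves by at most $4H\rho$. The move is thus allowed if $4\sqrt d\,H\rho\le\bar a$. The last state has density $1+H\Lambda^{-\beta}g$, and the visitation density is $1+\Lambda^{-\beta}g$.

**Gridworlds.** Take a chain that satisfies Assumption 1 and has finitely many actions. Round each state to the center of its cube in the $h$-grid before measuring it and before making the next transition. The unrounded states still form a chain satisfying Assumption 1 with the same constants. A policy on the finite chain can simulate the unrounded states internally, so its attainable visitations are exactly the rounded versions of those of the unrounded chain.

Fix $0<\alpha<\min\{1,s-d/2\}$. The Fourier expansion gives $\|\Phi(x)-\Phi(x')\|_{\mathcal H}\le C|x-x'|^\alpha$. Rounding therefore changes every $M(\mu)$ by at most $Ch^\alpha$ in trace norm. It changes both $F(\mu_T)$ and $F^*$ by at most $CT^2h^\alpha$. For $h\asymp T^{-5/\alpha}$ this is $O(T^{-3})$, so the bound of Theorem 1 persists on a chain with $O(T^{5d/\alpha})$ states.
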